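# Irrational constants in fuzzy logic formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU-polynomials extend neural networks by allowing products. Heiman, Kuusisto and Turunen matched them, degree by degree, with Pavelka logic with product, both for rational and for real constants. We ask whether irrational constants can help to define a function all of whose polynomial pieces have rational coefficients. They can. For every real algebraic number $\theta$, some piecewise quadratic function with rational pieces is definable over exactly the fields that contain $\theta$. More generally, we classify the classes of fields over which a function with rational pieces can be definable within a given degree. Irrational constants can also lower a finite degree by any amount. They never lower the degree in two variables, whereas $\sqrt2$ lowers it in three variables and makes new functions definable in four.

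## 1 Introduction

A ReLU-polynomial is a term built from variables and constants by addition, multiplication and $\mathrm{ReLU}(x)=\max\{0,x\}$. Its degree is computed as for an ordinary polynomial expression, with ReLU ignored. The neurons of a neural network have degree at most one.

Heiman, Kuusisto and Turunen [5] showed that, up to scaling, terms of degree at most $d$ with rational constants correspond to a fragment $\mathrm{RPL}(\odot)_{\le d}$ of Rational Pavelka logic with product. With real constants they obtained a parallel fragment $\mathrm{PL}(\odot)_{\le d}$. We study how these two hierarchies are related.

The real hierarchy trivially contains more functions, such as $x/\sqrt2$. We therefore compare the hierarchies on **$\mathbb Q$-splines**, the continuous piecewise polynomial functions on $[0,1]^n$ whose pieces have rational coefficients. Our question is the following.

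> If the irrational constants of a formula cancel from every piece of its truth function, can they be removed from the formula, and at what cost in degree?

For a field $F\subseteq\mathbb R$, let $\deg_F f$ be the least degree of a term with constants in $F$ that defines $f$, or $\infty$ if there is none. Our first theorem describes exactly how a degree bound can depend on $F$.

**Theorem 4.1.** *Let $d\ge2$ and let $\mathcal C$ be a non-empty class of subfields of $\mathbb R$. The following are equivalent.*

1. *There is a $\mathbb Q$-spline $f$ with $\mathcal C=\{F\mid \deg_F f\le d\}$.*
2. *There are real number fields $K_1,\dots,K_r$ such that $\mathcal C$ consists of the fields that contain at least one $K_j$.*
3. *There is a $\mathbb Q$-spline $f$ with $\deg_F f=2$ for $F\in\mathcal C$ and $\deg_F f=\infty$ for $F\notin\mathcal C$.*

Thus every real algebraic number is needed for some $\mathbb Q$-spline, while transcendental numbers are never needed. There need not be a least field of definition: some $\mathbb Q$-spline is definable over $\mathbb Q(\sqrt2)$ and over $\mathbb Q(\sqrt3)$, but not over $\mathbb Q$ or $\mathbb Q(\sqrt6)$.

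Even when the irrational constants can be removed, the cost may be large.

**Theorem 4.4.** *Let $K$ be a real number field of degree $m\ge2$, and let $k\ge2$. There is a $\mathbb Q$-spline $f$ in $m+1$ variables with*
$$\deg_{\mathbb R}f=\deg_K f=k,\qquad \deg_{\mathbb Q}f=m(k-1).$$
*If $(m,k)\ne(2,2)$, there is also a $\mathbb Q$-spline $\hat f$ in $m+2$ variables with $\deg_K\hat f=k$ and $\deg_{\mathbb Q}\hat f=\infty$.*

In particular, a saving occurs in three variables. Our last theorem shows that three is optimal. Its case $d\le1$, which covers neural networks, is known [15].

**Theorem 4.5.** *Let $f$ be a spline in $n$ variables whose pieces have coefficients in $F$ and degree at most $d$. If $n\le2$ or $d\le1$, then $\deg_F f\le d$.*

Table 1 collects some instances.

| Variables | Constant adjoined to $\mathbb Q$ | Attainable change in the degree of a $\mathbb Q$-spline |
|---|---|---|
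| at most $2$ | any | none |
| $3$ | $\sqrt2$ | from $2k-2$ to $k$ |
| $4$ | $\sqrt2$ | from $\infty$ to $3$ |
| $m+1$ | $\sqrt[m]{2}$ | from $m$ to $2$ |
| unrestricted | any algebraic irrational | from $\infty$ to $2$ |
| unrestricted | any transcendental | none |

*Table 1: What an irrational constant can achieve.*

**Related work**

McNaughton [13] described the truth functions of Łukasiewicz logic by their pieces, and Gerla [3] did the same for Rational Łukasiewicz logic. A continuous piecewise affine function on a convex domain is a max–min of its own pieces [15], so no further constants are needed in that setting.

The logic $\mathrm{RPL}(\odot)$ is due to Hájek [4]. In the presence of a product, descriptions of McNaughton's kind lead to the Pierce–Birkhoff conjecture, which states that every continuous piecewise polynomial function is a max–min of polynomials [6, 10]. Mahé [12] proved the conjecture in two variables, and Delzell [2] extended his theorem to ordered fields such as $\mathbb Q$. On the square, Theorem 4.5 sharpens these results to the best possible degree bound. One case of its proof adapts Mahé's use of successive derivatives. Lai and Lim [7] proved the conjecture for polyhedral partitions of $\mathbb R^n$, with degree bound $2d+1$.

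The closest earlier work is the refutation of the conjecture by Lai, Lim and Ren [8]. They give a counterexample in 30 variables and report others in as few as five. We take two ideas from them. Homogeneity turns a degree obstruction into undefinability, and such an obstruction can be found by comparing two opposite perturbations of a point.

Their counterexample is undefinable over every subfield of $\mathbb R$, so it does not distinguish between fields. Our functions are all definable over $\mathbb R$, and the obstruction comes from Galois conjugation. We know of no earlier example in which definability of a $\mathbb Q$-spline depends on the field. As a by-product, the Pierce–Birkhoff statement over $\mathbb Q$ fails in four variables (Remark C.3).

## 2 Preliminaries

Throughout, $F$ is a subfield of $\mathbb R$, and $F[x]_{\le d}$ is the space of polynomials over $F$ of total degree at most $d$ in $x=(x_1,\dots,x_n)$. A **real number field** is a subfield of $\mathbb R$ of finite degree over $\mathbb Q$. Algebraic closures are taken in $\mathbb C$.

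We use standard facts about semialgebraic sets [1], and Hilbert's irreducibility theorem in the following form (see [9, Chapter 9] and [16, Chapter 3]).

**(H)** *Let $L$ be a number field and let $P\in L(t_1,\dots,t_s)[Y]$ be monic and separable. There is a set of points $t'\in\mathbb Q^s$, dense in $\mathbb R^s$, at which $P(t',Y)$ is defined, is separable, and has the same Galois permutation group over $L$ as $P$ has over $L(t_1,\dots,t_s)$.*

In particular, these specialisations preserve irreducibility.

### 2.1 ReLU-polynomials and logics

The **terms over $F$** are given by
$$t::=\overline r\mid x_i\mid t+t\mid t\cdot t\mid \mathrm{ReLU}(t)\qquad(r\in F).$$
The **formulae of $\mathrm{PL}_F(\odot)$** are given by
$$\varphi::=\overline r\mid p_i\mid\varphi\to_L\varphi\mid\varphi\odot\varphi\qquad(r\in F\cap[0,1]).$$
On truth values, $a\to_L b=\min\{1,1-a+b\}$ and $a\odot b=ab$. Negation $\neg_L$, truncated sum $\oplus$, truncated difference $\ominus$, minimum and maximum are definable from $\to_L$ and $\overline0$.

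Constants have **degree** $0$, and variables and proposition symbols have degree $1$. Degrees add under $\cdot$ and $\odot$. Every other operation takes the largest degree of its arguments. The formulae of degree at most $d$ form $\mathrm{PL}_F(\odot)_{\le d}$. For $F=\mathbb Q$ and $F=\mathbb R$, these are the fragments $\mathrm{RPL}(\odot)_{\le d}$ and $\mathrm{PL}(\odot)_{\le d}$ of [5].

**Definition 2.1.** For $f\colon[0,1]^n\to\mathbb R$, let $\deg_F f$ be the least degree of a term over $F$ that equals $f$ on $[0,1]^n$, or $\infty$ if there is none. We call $f$ **definable over $F$** if $\deg_Ff<\infty$.

**Lemma 2.2.** *For $f\colon[0,1]^n\to\mathbb R$, conditions (a) and (b) below are equivalent. If $f$ takes values in $[0,1]$, they are also equivalent to (c).*

- *(a) $\deg_F f\le d$.*
- *(b) $f=\max_i\min_j h_{ij}$ for finitely many $h_{ij}\in F[x]_{\le d}$.*
- *(c) $f$ is the truth function of a formula of $\mathrm{PL}_F(\odot)_{\le d}$.*

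The proof is in Appendix A. All our examples are non-negative, so multiplying them by a small positive rational turns them into truth functions. Rescaling a box with rational corners to the unit cube does not change any degree.

### 2.2 Splines

**Definition 2.3.** An **$F$-spline** is a continuous function $f$ on a full-dimensional box or simplex for which there is a finite set $\mathcal P\subset F[x]$ such that $f$ agrees at each point with some member of $\mathcal P$. A **spline** is an $\mathbb R$-spline. Unless stated otherwise, the domain is $[0,1]^n$.

The regions of a spline need not be polyhedral. Consider the dense set on which the members of $\mathcal P$ take pairwise distinct values. On each of its connected components, $f$ equals a single member of $\mathcal P$. The members that occur in this way are the **pieces** of $f$. They are determined by $f$, and $\deg_{\mathbb R}f$ is at least the degree of every piece.

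It follows that splines are semialgebraic, and that $\mathbb Q$-splines on $[0,1]^n$ are first-order definable in the real field without parameters. Restricting to segments shows that splines are Lipschitz.

## 3 Criteria for definability

This section gives two tools. The first is used to prove that representations exist, and the second to rule them out.

### 3.1 Pairs of points

Fix an $|\mathbb R|^+$-saturated elementary extension ${}^*\mathbb R$ of the real ordered field, and write $\operatorname{st}$ for the standard part. A spline $f$ extends to ${}^*[0,1]^n$. A real polynomial $h$ **fits** a pair $(a,b)$ of points of ${}^*[0,1]^n$ if
$$h(a)\ge f(a)\quad\text{and}\quad h(b)\le f(b).$$
The next lemma is a degree-bounded form of Madden's criterion [11].

**Lemma 3.1.** *A spline $f$ has $\deg_F f\le d$ if and only if every pair is fitted by some $h\in F[x]_{\le d}$.*

*Proof.* Suppose $f=\max_i\min_jh_{ij}$. Choose $i$ attaining the maximum at $a$, and then $j$ attaining the minimum at $b$. Then $h_{ij}$ fits $(a,b)$.

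Conversely, by saturation there is a finite set $H\subset F[x]_{\le d}$ that contains a fitting polynomial for every pair. For a real point $a$, put $H_a=\{h\in H\mid h(a)\ge f(a)\}$. Then $\min H_a\le f$ everywhere, with equality at $a$. There are finitely many sets $H_a$, and $f=\max_a\min H_a$. ∎

### 3.2 Cones

Let $\Delta\subset\mathbb R^n$ be a simplex with rational vertices $s_0,\dots,s_n$. Let $k\geq1$, and let $f$ be a $\mathbb Q$-spline on $\Delta$ with pieces of degree at most $k$. Its **$k$-cone** is the function on $[0,1]^{n+1}$ given by $\hat f(0)=0$ and
$$\hat f(w)=|w|^k f\Big(\sum_i w_is_i/|w|\Big),\qquad |w|=w_0+\dots+w_n.$$
This operation sends members of $F[x]_{\le k}$ to forms of degree $k$ over $F$, and it commutes with max and min. Hence $\hat f$ is a $\mathbb Q$-spline. If $f$ is a max–min of members of $F[x]_{\le k}$ and $f\ne0$, then $\deg_F\hat f=k$.

The following is [8, Lemma 4], with the field of coefficients recorded.

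**Lemma 3.2.** *If $\hat f$ is definable over $F$, then there is a finite set $H\subset F[x]_{\le k}$ such that the signs of the members of $H$ at a point of $\Delta$ determine the sign of $f$ there.*

*Proof.* Write $\hat f=\max_i\min_jh_{ij}$ over $F$. Let $w(x)$ be the barycentric coordinates of $x\in\Delta$, which are rational affine functions of $x$. Then
$$f(x)=\max_i\min_j\ \lim_{t\downarrow0}t^{-k}h_{ij}(t\,w(x)),$$
with limits taken in $[-\infty,\infty]$. Evaluate the homogeneous components of $h_{ij}$ of degrees $0,\dots,k$ at $w(x)$. The limit has the sign of the first non-zero value, and it is zero if all the values vanish. Let $H$ consist of all these components, composed with $w$. ∎

## 4 The power of irrational constants

In Section 4.1 we classify the fields of definition. In Section 4.2 we determine exact degrees with few variables. Complete proofs of the three theorems are in the appendices.

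### 4.1 Fields of definition

**Theorem 4.1.** *Let $d\ge2$ and let $\mathcal C$ be a non-empty class of subfields of $\mathbb R$. The following are equivalent.*

1. *There is a $\mathbb Q$-spline $f$ with $\mathcal C=\{F\mid \deg_F f\le d\}$.*
2. *There are real number fields $K_1,\dots,K_r$ such that $\mathcal C$ consists of the fields that contain at least one $K_j$.*
3. *There is a $\mathbb Q$-spline $f$ with $\deg_F f=2$ for $F\in\mathcal C$ and $\deg_F f=\infty$ for $F\notin\mathcal C$.*

*Proof.* (Sketch) For (1)⇒(2), we show that whether a given pair can be fitted over an algebraic field is controlled by one number field. Compactness gives a single number field for all pairs, and (H) removes transcendental constants.

For (2)⇒(3), we use rational quadratic equations to compute $(st-1)^2$ without computing $st-1$. Here $s$ and $t$ can be read off by linear forms over any one of the fields $K_j$. The spline equals $(st-1)^2$ where $st>1$ and vanishes where $st<1$. Conjugation shows that quadratic polynomials over a field outside $\mathcal C$ cannot distinguish the two sides. We then pass to the cone. See Appendix B. ∎

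**Corollary 4.2.** *Every $\mathbb Q$-spline definable over $F$ is definable over $F'$ if and only if $F\cap\overline{\mathbb Q}\subseteq F'$.*

*Proof.* Sufficiency follows from (1)⇒(2). For necessity, apply (2)⇒(3) to the single field $\mathbb Q(\theta)$, for each $\theta\in F\cap\overline{\mathbb Q}$. ∎

The logic $L\Pi\frac12$ has a division connective $\to_P$. Its fragment $L\Pi\frac12(\to_P^-)$ forbids proposition symbols under $\to_P$, and it has the same truth functions as $\mathrm{RPL}(\odot)$ [5, Section 3.2]. Irrational constants can eliminate divisions that rational constants cannot.

**Corollary 4.3.** *Some formula of $L\Pi\frac12$ is equivalent to a formula of $\mathrm{PL}(\odot)_{\le2}$, but to no formula of $L\Pi\frac12(\to_P^-)$.*

*Proof.* By Theorem 4.1, it suffices to define every $[0,1]$-valued $\mathbb Q$-spline $f$ in $L\Pi\frac12$. This is known (cf. [14]), and we recall the argument.

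For $h\in\mathbb Q[x]$, let $\varphi_h$ define the truncation of $h$ to $[0,1]$. Then $\neg_L(\varphi_h\to_P\overline0)$ defines the indicator of $h>0$. By quantifier elimination, for each piece $p$ some formula $\chi_p$ defines the indicator of $f=p$. The formula $\bigvee_p(\chi_p\wedge\varphi_p)$ defines $f$. ∎

### 4.2 Degrees and numbers of variables

**Theorem 4.4.** *Let $K$ be a real number field of degree $m\ge2$, and let $k\ge2$. There is a $\mathbb Q$-spline $f$ in $m+1$ variables with $\deg_{\mathbb R}f=\deg_K f=k$ and $\deg_{\mathbb Q}f=m(k-1)$. If $(m,k)\ne(2,2)$, there is also a $\mathbb Q$-spline $\hat f$ in $m+2$ variables with $\deg_K\hat f=k$ and $\deg_{\mathbb Q}\hat f=\infty$.*

*Proof.* (Sketch) We take a polynomial over $K$ that is a product of $k$ affine functions. Its $m$ conjugates cut out $k^m$ lines, each with $m(k-1)$ crossing points, and we arrange that all crossing points are conjugate over $\mathbb Q$. A rational polynomial of degree below $m(k-1)$ that vanishes at one crossing therefore vanishes on every line. Such polynomials cannot define a suitable spline supported in a single angle between two crossing lines. See Appendix C. ∎

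**Theorem 4.5.** *Let $f$ be a spline in $n$ variables whose pieces have coefficients in $F$ and degree at most $d$. If $n\le2$ or $d\le1$, then $\deg_F f\le d$.*

*Proof.* (Sketch) We apply Lemma 3.1. The difficult pairs approach a real point from opposite directions. Bézout's theorem shows that either the polynomials in $F[x]_{\le d}$ vanishing at that point share a smooth factor, or two of them meet there transversally. Both alternatives yield a fitting polynomial. See Appendix D. ∎

Consequently, the degree of a $\mathbb Q$-spline in two variables is the largest degree of its pieces, over every field. In any number of variables, $\deg_{\mathbb R}f\le1$ implies $\deg_{\mathbb Q}f\le1$ for a $\mathbb Q$-spline $f$. The degree $2$ in Theorem 4.1 is therefore optimal.

## 5 Conclusion

For neural networks, the coefficients of the pieces are the only constants needed. From degree two onwards this fails, and the fields that suffice for a given degree can be prescribed by any finite list of real number fields.

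One question about the number of variables remains open. Irrational constants lower degrees in three variables and create definability in four, but we do not know whether they can create definability in three. It would also be interesting to know whether Theorem 4.1 holds with a number of variables independent of the fields $K_j$.

## References

[1] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2003.

[2] C. N. Delzell. On the Pierce–Birkhoff conjecture over ordered fields. *Rocky Mountain J. Math.* 19 (1989), 651–668.

[3] B. Gerla. Rational Łukasiewicz logic and DMV-algebras. arXiv:1211.5485.

[4] P. Hájek. *Metamathematics of Fuzzy Logic*. Kluwer, 1998.

[5] D. Heiman, A. Kuusisto and E. Turunen. Neural networks as fuzzy logic formulas. arXiv:2605.03064, 2026.

[6] M. Henriksen and J. R. Isbell. Lattice-ordered rings and function rings. *Pacific J. Math.* 12 (1962), 533–565.

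[7] Z. Lai and L.-H. Lim. Pierce–Birkhoff conjecture is true for splines. arXiv:2507.07976, 2025.

[8] Z. Lai, L.-H. Lim and J. Ren. Pierce–Birkhoff conjecture is false. arXiv:2609.10420, 2026.

[9] S. Lang. *Fundamentals of Diophantine Geometry*. Springer, 1983.

[10] S. Lapenta and I. Leuştean. Towards understanding the Pierce–Birkhoff conjecture via MV-algebras. *Fuzzy Sets and Systems* 276 (2015), 114–130.

[11] J. J. Madden. Pierce–Birkhoff rings. *Arch. Math.* 53 (1989), 565–570.

[12] L. Mahé. On the Pierce–Birkhoff conjecture. *Rocky Mountain J. Math.* 14 (1984), 983–985.

[13] R. McNaughton. A theorem about infinite-valued sentential logic. *J. Symbolic Logic* 16 (1951), 1–13.

[14] F. Montagna and G. Panti. Adding structure to MV-algebras. *J. Pure Appl. Algebra* 164 (2001), 365–387.

[15] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43 (2002), 297–302.

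[16] J.-P. Serre. *Topics in Galois Theory*. Jones and Bartlett, 1992.

## A Proof of Lemma 2.2

Let $\mathcal M_d$ be the class of functions in (b). By distributivity, it is closed under max, min, addition and negation.

For (a)⇒(b), by induction on terms it remains to show that $s\in\mathcal M_i$ and $t\in\mathcal M_j$ imply $st\in\mathcal M_{i+j}$. Choose $N\in\mathbb N$ such that adding $N$ makes all polynomials in the two representations non-negative on the cube. Multiplication of non-negative numbers distributes over max and min, so $(s+N)(t+N)\in\mathcal M_{i+j}$. Now subtract $Ns+Nt+N^2$.

The implication (b)⇒(a) follows from $\max\{s,t\}=t+\mathrm{ReLU}(s-t)$. As in [5], (c)⇒(a) follows from $s\to_Lt=1-\mathrm{ReLU}(s-t)$.

For (b)⇒(c), truncation to $[0,1]$ commutes with max and min. It thus suffices to define the truncation of one $h\in F[x]_{\le d}$. Write $h=N(h_+-h_-)$, where $N$ is a positive integer and each of $h_\pm$ has non-negative coefficients with sum at most $1$. Each of $h_\pm$ is then an $\oplus$-sum of $\odot$-products of degree at most $d$. The truncation of $h$ is the $N$-fold $\oplus$-sum of $h_+\ominus h_-$. ∎

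## B Proof of Theorem 4.1

We first show that one number field controls the dependence on $F$. We then construct the splines required in condition (3).

### B.1 Reduction to a number field

Fix a $\mathbb Q$-spline $f$ and a bound $d$.

**Lemma B.1.** *For each pair $(a,b)$ there is a finite Galois extension $L_{a,b}$ of $\mathbb Q$ with the following property. If $F$ is algebraic over $\mathbb Q$ and some member of $F[x]_{\le d}$ fits $(a,b)$, then so does some member of $(F\cap L_{a,b})[x]_{\le d}$.*

*Proof.* We first claim that, on any finite-dimensional space of real polynomials, the condition $h(a)\ge0$ is a finite Boolean combination of real linear inequalities in $h$.

This is clear if the whole space vanishes at $a$. Otherwise, let $\mu\in{}^*\mathbb R$ be the largest of the values $|h_i(a)|$ over a basis. Then $\lambda(h)=\operatorname{st}(h(a)/\mu)$ is a non-zero real linear form. Whenever $\lambda(h)\ne0$, the value $h(a)$ has the sign of $\lambda(h)$. The claim follows by induction on the dimension, applied to $\ker\lambda$.

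At each of $a$ and $b$, the function $f$ agrees with one of its pieces. By the claim, the fitting polynomials in $\mathbb R[x]_{\le d}$ therefore form a finite union of sets $C_i$, each open in a real affine subspace $A_i$. Let $D_i$ be the complex affine hull of the algebraic points of $A_i$. It is spanned by finitely many of these points, and its real points lie in $A_i$. Let $L=L_{a,b}$ be a finite Galois extension containing the coordinates of such spanning points for all $i$.

Suppose $h\in C_i$ has coefficients in the algebraic field $F$. Then $h\in D_i$. Every $\pi\in\operatorname{Gal}(L/F\cap L)$ extends to an automorphism of $LF$ that fixes $F$. Hence $h$ lies in $D=\bigcap_\pi\pi D_i$. The affine space $D$ is defined over $F\cap L$, so its points over that field are dense in its real points. One of them lies in $C_i$. ∎

**Lemma B.2.** *There is a finite Galois extension $L$ of $\mathbb Q$ such that, for every $F\subseteq\mathbb R$, if $\deg_Ff\le d$ then $\deg_{F\cap L}f\le d$.*

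*Proof.* We begin with algebraic fields $F$. Let $L_1\subseteq L_2\subseteq\cdots$ be finite Galois extensions with union $\overline{\mathbb Q}$. If none of them works, there are real algebraic fields $F_j$ with
$$\deg_{F_j}f\le d<\deg_{F_j\cap L_j}f.$$
Each $L_i$ has finitely many subfields. Along a subsequence of the indices $j$, the field $F_j\cap L_i$ is therefore eventually constant for every $i$. Let $F_\infty$ be the union of these eventual values.

By Lemmas 3.1 and B.1, each pair $(a,b)$ is fitted over $F_j\cap L_{a,b}$ for every $j$, and hence over $F_\infty$. So $\deg_{F_\infty}f\le d$. A representation has finitely many coefficients, and they all lie in $F_j\cap L_j$ for large $j$ in the subsequence. This is a contradiction. Fix an $L$ that works for all algebraic fields.

Now let $F$ be arbitrary with $\deg_Ff\le d$. We may assume that $F$ is finitely generated and not algebraic. Then $F_0=F\cap\overline{\mathbb Q}$ is a number field, and $F=F_0(t,\xi)$ for a transcendence basis $t=(t_1,\dots,t_s)$ and an element $\xi$ algebraic over $F_0(t)$. Let $P(t,Y)$ be the minimal polynomial of $\xi$. Since $F_0$ is algebraically closed in $F$, the polynomial $P$ remains irreducible over $(F_0L)(t)$.

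Fix a representation of $f$ as in Lemma 2.2(b), and write its coefficients as polynomials in $\xi$ over $F_0(t)$. Fix also a small rational interval around $\xi$. For $t'$ near $t$, the polynomial $P(t',Y)$ has a unique root $\xi(t')$ in that interval.

Consider the set of $t'$ for which the substitution of $(t',\xi(t'))$ is defined and gives a representation of $f$. This set contains $t$ and is first-order definable without parameters. No non-zero rational polynomial vanishes at $t$, so by quantifier elimination the set contains a neighbourhood of $t$.

By (H), this neighbourhood contains a rational point $t'$ with $P(t',Y)$ irreducible over $F_0L$. The real number field $F'=F_0(\xi(t'))$ then satisfies $\deg_{F'}f\le d$ and $F'\cap F_0L=F_0$. The algebraic case gives a representation over $F'\cap L\subseteq F\cap L$. ∎

### B.2 The construction

Let $K_1,\dots,K_r$ be real number fields, and put $E=K_1\times\dots\times K_r$. A basis of $E$ over $\mathbb Q$ gives coordinates on $E_{\mathbb R}=E\otimes_{\mathbb Q}\mathbb R$, in which multiplication has rational coefficients. When we say that a polynomial is over a given field, we refer to these coordinates.

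Let $\Sigma$ be the set of ring homomorphisms $E\to\mathbb C$. Extended linearly, they identify $E\otimes\mathbb C$ with $\mathbb C^\Sigma$. Let $\sigma_j\in\Sigma$ be the projection onto $K_j\subset\mathbb R$, and put $S=\{\sigma_1,\dots,\sigma_r\}$. The linear form $\sigma_j$ has coefficients in $K_j$. We have a product of real algebras $E_{\mathbb R}=\mathbb R^S\times E'$, with $E'\otimes_{\mathbb R}\mathbb C=\mathbb C^{\Sigma\setminus S}$.

Let $\theta$ generate the compositum of the $K_j$, and let $\sum_{i=0}^ec_iT^i$ be its minimal polynomial. Our variables are
$$y=(y_1,\dots,y_e)\in\mathbb R^e,\qquad x=(a,b,\alpha,\beta,u)\in E_{\mathbb R}^5,$$
and we put $y_0=1$. A linear form $\lambda(x)$ over $\mathbb Q(\theta)$ has a unique expression $\sum_{i<e}\theta^i\lambda_i(x)$ with rational forms $\lambda_i$. We associate with it the rational polynomial
$$[\lambda]=\sum_{i<e}y_i\lambda_i(x).$$

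Let $\eta$ be the sum of the absolute values of the following rational polynomials, all of degree at most two:

- $y_{i+1}-y_1y_i$ for $1\le i<e$, and $\sum_{i=0}^ec_iy_i$;
- the coordinates of $\alpha-a^2$, of $\beta-b^2$ and of $u-(\alpha\beta-2ab+1)$;
- $[\sigma_j(a)-\sigma_1(a)]$ and $[\sigma_j(b)-\sigma_1(b)]$ for $1\le j\le r$.

Define
$$\phi(s,t)=(s,\ t,\ s^2,\ t^2,\ (st-1)^2).$$
For $s,t\in\mathbb R$ and $w\in(E')^2$, let $\Psi(s,t,w)$ be the point with $y_i=\theta^i$, with $\sigma_j(x)=\phi(s,t)$ for every $j$, and with $E'$-component $\phi(w)$. Then $\eta\circ\Psi=0$. Put
$$z_0=\Psi(1,1,0),\qquad \ell_j=\sigma_j(a)\sigma_j(b)-1.$$
The polynomial $\ell_j$ is quadratic and has coefficients in $K_j$.

**Lemma B.3.** *There are a rational simplex $\Delta$ with $z_0$ in its interior and a non-negative $\mathbb Q$-spline $f$ on $\Delta$ with the following properties.*

1. *For every $j$, the function $f$ is a max–min of polynomials over $K_j$ of degree at most two.*
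2. *If $\Psi(s,t,w)\in\Delta$, then $f(\Psi(s,t,w))>0$ exactly when $st>1$.*

*Proof.* All estimates below hold near $z_0$. The first group of polynomials gives $y_i=y_1^i+O(\eta)$ and $\sum_ic_iy_1^i=O(\eta)$. Since $\theta$ is a simple root, $y_i=\theta^i+O(\eta)$. Hence $[\lambda]=\lambda+O(\eta)$ for each fixed $\lambda$. The other two groups now give a positive integer $C$ with
$$|\ell_j-\ell_1|\le C\eta,\qquad \big|[\sigma_1(u)]-\ell_1^2\big|\le C\eta .$$
Choose $\Delta$ so small that these estimates and $|\ell_1|\le1$ hold on it.

Let $g=[\sigma_1(u)]-2C\eta$. This is a minimum of finitely many rational polynomials of degree at most two, and on $\Delta$ it satisfies
$$g\le\ell_1^2-C\eta\le|\ell_1|-C\eta.$$
Wherever $g>0$, each $\ell_j$ therefore has the sign of $\ell_1$ and satisfies $|\ell_j|\ge g$. It follows that
$$f=\max\{0,\min\{g,\ell_j\}\}$$
does not depend on $j$. Indeed, it equals $g$ where $g>0$ and $\ell_1>0$, and it equals $0$ elsewhere. Thus $f$ is a $\mathbb Q$-spline with property 1.

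Property 2 follows from $g\circ\Psi=(st-1)^2$ and $\ell_j\circ\Psi=st-1$. ∎

**Lemma B.4.** *Suppose $F$ contains none of the $K_j$. Let $h$ be a polynomial over $F$ of degree at most two such that $h(\Psi(s,1/s,w))$ vanishes identically. Then*
$$h(\Psi(s,t,w))=\kappa(w)\,(st-1)^2$$
*for some function $\kappa$.*

*Proof.* Let $U$ be the complex span of the six linearly independent polynomials
$$1,\quad s,\quad t,\quad s^2,\quad t^2,\quad (st-1)^2.$$
The first five remain independent after substituting $t=1/s$. It therefore suffices to show that $h(\Psi(s,t,w))\in U$ for each fixed $w$.

Write $h$ in the variables $y$ and the complex coordinates $x_\sigma=\sigma(x)\in\mathbb C^5$, for $\sigma\in\Sigma$. For $i\le j$, let $B_{ij}$ collect the terms that multiply a coordinate of $x_{\sigma_i}$ by a coordinate of $x_{\sigma_j}$. Thus $B_{ii}$ is a quadratic form, and $B_{ij}$ is bilinear for $i<j$. Their coefficients are constants, because $\deg h\le2$.

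Every other term of $h$ has degree at most one in $(x_\sigma)_{\sigma\in S}$, so it contributes an element of $U$. We will show that $B_{ii}\circ\phi\in U$ and that $B_{ij}=0$ for $i<j$.

The polynomial identity $h(\Psi(1,1,w))=0$ also holds for complex $w$. Let $G=\operatorname{Gal}(\overline F/F)$. An element $\pi\in G$ acts on the original coordinates of points over $\overline F$. It preserves the zero set of $h$, and $(\pi x)_{\pi\sigma}=\pi(x_\sigma)$. Since $\overline F$ is infinite, we conclude that $h$ vanishes at all points with
$$y_l=\pi(\theta)^l,\qquad x_\sigma=\phi(1,1)\ \ (\sigma\in\pi S),\qquad x_\sigma\in\phi(\mathbb C^2)\ \ (\sigma\notin\pi S).\tag{1}$$

The maps $\sigma_1,\dots,\sigma_r$ have distinct kernels. Hence $\sigma_i\in\pi S$ exactly when $\pi$ belongs to the subgroup $G_i$ that fixes $K_i$ pointwise. This subgroup is proper, since $K_i\not\subseteq F$. No group is a union of two proper subgroups. Given $i\le j$, we can therefore choose $\pi$ with $\sigma_i,\sigma_j\notin\pi S$.

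In (1), let $x_{\sigma_i}$ and $x_{\sigma_j}$ vary and fix all other coordinates. If $i=j$, we find that $B_{ii}$ agrees with an affine function on $\phi(\mathbb C^2)$. Thus $B_{ii}\circ\phi\in U$.

If $i<j$, we find that $B_{ij}(\phi(p),\phi(q))$ is a function of $p$ plus a function of $q$, for $p,q\in\mathbb C^2$. Taking differences in both arguments gives
$$B_{ij}\big(\phi(p)-\phi(0),\ \phi(q)-\phi(0)\big)=0.$$
The vectors $\phi(p)-\phi(0)$ span $\mathbb C^5$, by the independence noted at the start. Hence $B_{ij}=0$. ∎

### B.3 Completing the proof

*Proof of Theorem 4.1.* The implication (3)⇒(1) is immediate. For (1)⇒(2), take $L$ from Lemma B.2, and let $K_1,\dots,K_r$ be the real subfields of $L$ that belong to $\mathcal C$.

For (2)⇒(3), let $\hat f$ be the $2$-cone of the spline $f$ in Lemma B.3. Then $\deg_F\hat f=2$ for all $F\in\mathcal C$. Suppose that $\hat f$ is definable over some $F\notin\mathcal C$, and take $H$ from Lemma 3.2.

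For $h\in H$, the expression $h(\Psi(s,1/s,w))$ is a rational function of $(s,w)$. Choose $(s,w)$ so that $\Psi(s,1/s,w)$ lies in the interior of $\Delta$ and none of the non-zero functions among these vanishes. Consider
$$z_\pm=\Psi\big(s,(1\pm\varepsilon)/s,w\big)$$
for small $\varepsilon>0$.

If the rational function of $h$ is non-zero, then $h(z_+)$ and $h(z_-)$ have the same sign by continuity. Otherwise $h(z_+)=h(z_-)$ by Lemma B.4. However, $f(z_+)>0$ and $f(z_-)=0$. This contradicts the choice of $H$. ∎

## C Proof of Theorem 4.4

In this section, $\Sigma$ is the set of the $m$ embeddings $K\to\mathbb C$, and $\iota\in\Sigma$ is the inclusion. A superscript $\sigma$ indicates that $\sigma$ is applied to the coefficients of a polynomial. Fix a basis $\omega=(\omega_1,\dots,\omega_m)$ of $K$ over $\mathbb Q$. The matrix $(\sigma(\omega_j))_{\sigma,j}$ is invertible.

For a monic $M\in K[T]$ of degree $k$, let $R_\sigma$ be the set of roots of $M^\sigma$. A **node** is a subset of $\bigcup_\sigma R_\sigma$ with $m+1$ elements that meets every $R_\sigma$. We call $M$ **suitable** if

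- the $mk$ roots are distinct;
- $R_\iota\subset\mathbb R$, and $R_\sigma$ contains a real number whenever $\sigma$ is real;
- $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts transitively on the nodes.

**Lemma C.1.** *A suitable polynomial exists.*

*Proof.* Let $L$ be the Galois closure of $K$. Take indeterminates $t_{ij}$ and put
$$M=T^k+\sum_{i<k}\Big(\sum_jt_{ij}\omega_j\Big)T^i.$$
The non-leading coefficients of the $M^\sigma$ arise from the $t_{ij}$ by an invertible linear substitution over $L$. Hence $\prod_\sigma M^\sigma$ has Galois group $(S_k)^m$ over $L(t)$.

Apply (H) near the point at which $M=(T-1)\cdots(T-k)$. The resulting polynomial satisfies the first two conditions, and every permutation preserving all the sets $R_\sigma$ is induced by an automorphism. A node meets exactly one $R_\sigma$ twice. Since $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ is transitive on $\Sigma$, the third condition follows. ∎

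**Example C.2.** For $K=\mathbb Q(\sqrt2)$ and $k=3$, the polynomial $M=T^3-3T+\sqrt2-1$ is suitable. Both $M$ and its conjugate $M^\sigma$ are irreducible over $K$, since they reduce to $T^3+T+1$ modulo $\sqrt2$. The polynomial $M$ has three real roots and $M^\sigma$ has one. So $M^\sigma$ remains irreducible over the splitting field of $M$, which is real and normal over $K$. This gives transitivity on $R_\iota\times R_\sigma$ over $K$, and hence on the 18 nodes over $\mathbb Q$.

*Proof of Theorem 4.4.* Fix a suitable $M$. Identify $x\in\mathbb C^{m+1}$ with the monic polynomial
$$X(T)=T^{m+1}+x_{m+1}T^m+\dots+x_1.$$
For each $\xi\in\mathbb C$, the value $\lambda_\xi(x)=X(\xi)$ is an affine function of $x$. We identify a node with the monic polynomial whose roots are its elements.

**The lines.** Every choice of roots $\xi_\sigma\in R_\sigma$, one for each $\sigma$, gives a line
$$\Big\{(T-s)\prod_\sigma(T-\xi_\sigma)\ \Big|\ s\in\mathbb C\Big\}.$$
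This line contains $m(k-1)$ nodes, obtained by letting $s$ run over the remaining roots. A rational polynomial that vanishes at one node vanishes at all nodes. If its degree is less than $m(k-1)$, it therefore vanishes on all these lines.

Choose $\rho_\sigma\in R_\sigma$ for $\sigma\ne\iota$ such that $\rho_{\bar\sigma}=\overline{\rho_\sigma}$. Choose also distinct $\rho,\rho'\in R_\iota$. Together these roots form a real node $z$. Let $\Pi$ be the real plane
$$\Pi=\Big\{(T^2+\alpha T+\beta)\prod_{\sigma\ne\iota}(T-\rho_\sigma)\ \Big|\ \alpha,\beta\in\mathbb R\Big\}.$$
For $\xi\in R_\iota$, the restriction of $\lambda_\xi$ to $\Pi$ is a non-zero multiple of $\xi^2+\alpha\xi+\beta$. The zero sets of these restrictions are $k$ pairwise non-parallel lines, each contained in one of the complex lines above.

In particular, $u=\lambda_\rho$ and $u'=\lambda_{\rho'}$ are affine coordinates on $\Pi$ with origin $z$. Let $v$ be the vector parallel to $\Pi$ with $u(z+\varepsilon v)=u'(z+\varepsilon v)=\varepsilon$. Put
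$$A=\pm\prod_{\xi\in R_\iota}\lambda_\xi=uu'B,$$
with the sign chosen so that $B(z)>0$. By symmetry in the roots, $A\in K[x]$ and $A^\sigma=\pm\prod_{\xi\in R_\sigma}\lambda_\xi$. We have shown:
$$h\in\mathbb Q[x],\ \ \deg h<m(k-1),\ \ h(z)=0\quad\Longrightarrow\quad A|_\Pi\ \text{ divides }\ h|_\Pi.\tag{2}$$

**The spline.** Write $A=\sum_j\omega_jP_j$ with $P_j\in\mathbb Q[x]_{\le k}$, and let $P=(P_1,\dots,P_m)$. Let $e$ be the unique vector such that $\sum_j\sigma(\omega_j)e_j$ equals $1$ for $\sigma=\iota$ and $0$ otherwise. By uniqueness, $e$ is real. Since $A^\sigma$ vanishes on $\Pi$ for $\sigma\ne\iota$, we have $P=A\,e$ on $\Pi$.

Choose finitely many rational vectors $\mu_i$ whose convex hull contains $\omega$, so close to $\omega$ that $\langle\mu_i,e\rangle>0$. Put $g=\min_i\langle\mu_i,P\rangle$ and $c=\min_i\langle\mu_i,e\rangle>0$. Then
$$g\le A\ \text{ everywhere},\qquad g=cA\ \text{ on }\Pi\cap\{A>0\}.$$

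Choose a rational direction $\tau$ with $\partial_\tau u>0$, $\partial_\tau u'>0$ and $\partial_\tau\lambda_{\rho_\sigma}\ne0$ for all $\sigma\neq\iota$. Put
$$\ell=\partial_\tau A=(u\,\partial_\tau u'+u'\,\partial_\tau u)B+uu'\,\partial_\tau B.$$
For $\sigma\ne\iota$, exactly one factor of $A^\sigma$ vanishes at $z$, so $\ell^\sigma(z)\ne0$. The product of these $\ell^\sigma$ is a real polynomial. Choose $\kappa\in\mathbb Q$ with $\kappa\prod_{\sigma\ne\iota}\ell^\sigma(z)>1$, and put
$$\ell'=\kappa\prod_{\sigma\in\Sigma}\ell^\sigma\in\mathbb Q[x]_{\le m(k-1)}.$$

We now work in a sufficiently small neighbourhood of $z$. Where $g>0$ we have $A>0$, so $u$ and $u'$ have the same sign. There $\ell$ and $\ell'$ also have this sign. Their absolute values are bounded below by a positive multiple of $|u|+|u'|$, and hence are at least $A$. Therefore
$$f:=\max\{0,\min\{g,\ell\}\}=\max\{0,\min\{g,\ell'\}\}.$$
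This function equals $g$ where $g>0$ and $u>0$, and it equals $0$ elsewhere.

Restrict $f$ to a small rational box with $z$ in its interior. It is a $\mathbb Q$-spline with $\deg_Kf\le k$ and $\deg_{\mathbb Q}f\le m(k-1)$. For small $\varepsilon>0$,
$$f(z+\varepsilon v)=c\,\varepsilon^2B(z+\varepsilon v),\qquad f(z-\varepsilon v)=0.\tag{3}$$

**The lower bounds.** On an open subset of $\Pi$, the function $f$ equals $cA|_\Pi$, which has degree $k$. Hence $\deg_{\mathbb R}f=\deg_Kf=k$.

Suppose $f=\max_i\min_jh_{ij}$ with rational $h_{ij}$ of degree less than $m(k-1)$. For each of them, the two-sided limit
$$\lim_{\varepsilon\to0}\varepsilon^{-2}h_{ij}(z+\varepsilon v)$$
exists in $[-\infty,\infty]$. This is clear if $h_{ij}(z)\ne0$, and otherwise it follows from (2). The corresponding limit then exists for $f$, contradicting (3). So $\deg_{\mathbb Q}f=m(k-1)$.

**The cone.** Suppose $(m,k)\ne(2,2)$, so that $k<m(k-1)$. Restrict $f$ to a small rational simplex with $z$ in its interior, and let $\hat f$ be the $k$-cone. Then $\deg_K\hat f=k$.

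If $h\in\mathbb Q[x]_{\le k}$ vanishes at $z$, then (2) shows that $h|_\Pi$ is a constant multiple of $A|_\Pi$. Thus every $h\in\mathbb Q[x]_{\le k}$ has the same sign at $z+\varepsilon v$ and $z-\varepsilon v$ for small $\varepsilon>0$. By (3) and Lemma 3.2, $\hat f$ is not definable over $\mathbb Q$. ∎

**Remark C.3.** The undefinable examples have versions on the whole space. The max–min expression for $\hat f$ makes sense on $\mathbb R^{n+1}$. The function $\max\{0,\min\{\hat f,w_0,\dots,w_n\}\}$ vanishes outside the positive orthant and has rational pieces everywhere. On each ray in the open orthant it agrees with $\hat f$ near the origin, which is all that our use of Lemma 3.2 requires. In particular, some continuous piecewise cubic function on $\mathbb R^4$ with rational pieces is a max–min of polynomials over $\mathbb Q(\sqrt2)$, but not of polynomials over $\mathbb Q$.

## D Proof of Theorem 4.5

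We begin with the lemma that excludes a Galois obstruction in the plane.

**Lemma D.1.** *Let $z\in\mathbb R^2$, and suppose that $W=\{h\in F[x]_{\le d}\mid h(z)=0\}$ is non-zero. Let $\mu$ be a non-zero member of $W$ of least degree. Then $\nabla\mu(z)\ne0$, and one of the following holds.*

1. *Every non-zero member of $W$ has the form $\mu^ju$ with $j\ge1$ and $u(z)\ne0$.*
2. *For some $g\in W$, the vectors $\nabla\mu(z)$ and $\nabla g(z)$ are linearly independent.*

*Proof.* Let $e=\deg\mu\ge1$. By minimality, $\mu$ is irreducible over $F$, and a non-zero partial derivative of $\mu$ cannot vanish at $z$. If $\mu$ divides every member of $W$, then repeated division gives alternative 1.

Otherwise, let $g\in W$ have least degree $e'\ge e$ among the members not divisible by $\mu$. Since $\mu$ and $g$ are coprime, $z$ is algebraic over $F$. Let $N=[F(z):F]$, which is the number of conjugates of $z$ over $F$. The kernel of the evaluation map $F[x]_{\le e'-1}\to F(z)$ consists of the multiples of $\mu$ in that space. Hence
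$$N\ge\binom{e'+1}2-\binom{e'-e+1}2=ee'-\frac{e(e-1)}2>\frac{ee'}2 .$$
If the Jacobian determinant of $\mu$ and $g$ vanished at $z$, it would vanish at all $N$ conjugates. Each conjugate would then be an intersection point of multiplicity at least two. Bézout's theorem would give $2N\le ee'$, a contradiction. ∎

Fix a pair $(a,b)$, and pieces $p,q\in F[x]_{\le d}$ with $f(a)=p(a)$ and $f(b)=q(b)$. Put $r=p-q$. A **separator** is a polynomial $g\in F[x]_{\le d}$ with $g(a)\ge0\ge g(b)$, and its **gap** is $g(a)-g(b)$. Sums of separators are separators, and their gaps add.

**Lemma D.2.** *If some separator has gap at least $\max\{|r(a)|,|r(b)|\}$, then some member of $F[x]_{\le d}$ fits $(a,b)$.*

*Proof.* Let $g$ be such a separator. If $g(a)\ge-g(b)$, then $2g(a)\ge r(a)$, and $q+2g$ fits. Otherwise $2g(b)\le-r(b)$, and $p+2g$ fits. ∎

*Proof of Theorem 4.5.* If $d\le1$, then $f$ is a max–min of its own pieces [15]. The case $n=1$ follows from the case $n=2$ by adding a dummy variable. So let $n=2$ and $d\ge1$. By Lemma 3.1, it suffices to fit an arbitrary pair $(a,b)$. If $a=b$, then $p$ fits, so assume $a\neq b$.

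Since $f$, $p$ and $q$ are Lipschitz on the square, there is a real $C$ with
$$|r(a)|,\ |r(b)|\le C\,|a-b|.\tag{4}$$
By Lemma D.2, we are therefore done whenever some separator has gap at least a positive real multiple of $|a-b|$.

If $\operatorname{st}a\ne\operatorname{st}b$, a rational affine function that strictly separates the standard parts gives such a separator. We may thus assume that $\operatorname{st}a=\operatorname{st}b=z$.

**Case 1: some rational linear form $\lambda$ is positive on both $a-z$ and $b-z$.**

Both $\lambda(a)$ and $\lambda(b)$ lie infinitesimally above $\lambda(z)$, so they have the same type over $\mathbb R$. Whether a polynomial fits $(a,b)$ depends only on the separate types of $a$ and $b$ over $\mathbb R$. By saturation, we may replace $b$ by a point of the same type with $\lambda(b)=\lambda(a)$. Unless the two points now coincide, $a=b+s\tau$ for a non-zero rational vector $\tau$ and a positive infinitesimal $s$. Let $J$ be the segment from $b$ to $a$.

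We claim that if $h\in F[x]_{\le d}$ has a zero on $J$, then some separator has gap at least $\max_J|h|$. This is trivial if $h$ vanishes on $J$. Otherwise, let $j\ge0$ be least such that $\partial_\tau^{j+1}h$ has no zero on $J$. Each of $h,\partial_\tau h,\dots,\partial_\tau^jh$ has a zero on $J$. The mean value theorem and $s\le1$ give
$$\max_J|h|\le\max_J|\partial_\tau h|\le\dots\le\max_J|\partial_\tau^jh|.$$
The polynomial $\partial_\tau^jh$ is monotone on $J$ and has a zero there. One of $\pm\partial_\tau^jh$ is therefore the required separator.

Along $J$, the continuous semialgebraic function $f$ passes through finitely many pieces $q=p_0,p_1,\dots,p_l=p$, and consecutive pieces agree at a point of $J$. Apply the claim to each $p_i-p_{i-1}$ and add the separators. The sum satisfies the hypothesis of Lemma D.2.

**Case 2: there is no such form.**

There is then a real unit vector $v$ with
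$$a-z=|a-z|\,(v+o(1)),\qquad b-z=|b-z|\,(-v+o(1)),$$
where $o(1)$ denotes an infinitesimal vector. This is clear if one of the differences is zero. Otherwise, their standard directions must be opposite, since two unit vectors that are not opposite lie in a common open rational half-plane.

Let $W$ be as in Lemma D.1. Suppose some $g\in W$ has $\partial_vg(z)>0$. Then $g(a)\ge c|a-z|$ and $-g(b)\ge c|b-z|$ for some real $c>0$. So $g$ is a separator with gap at least $c|a-b|$, and we are done.

We may therefore assume that $\partial_vg(z)=0$ for all $g\in W$. By (4), $r\in W$. If $r=0$, then $p$ fits. Otherwise $W\ne0$, and alternative 1 of Lemma D.1 holds. In particular, $|r|\le C'|\mu|$ on the square for some real $C'$.

If $\mu(a)\mu(b)\le0$, then an integer multiple of $\mu$ satisfies the hypothesis of Lemma D.2. In the remaining situation we may assume $\mu(a),\mu(b)>0$, after changing the sign of $\mu$.

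There are arbitrarily small real open neighbourhoods $O$ of $z$ for which
$$U=\{x\in O\cap[0,1]^2\mid\mu(x)>0\}$$
is connected. For an interior point $z$, this follows from $\nabla\mu(z)\ne0$. For a boundary point, $W$ contains the equation of an edge, so $\mu$ is affine and $U$ is convex when $O$ is a disc.

A difference of two distinct pieces is either non-zero at $z$ or of the form $\mu^ju$ with $u(z)\ne0$. For small $O$, no such difference vanishes on $U$. Hence $f$ equals a single piece $h$ throughout $U$. By elementary extension, $h(a)=f(a)$ and $h(b)=f(b)$, so $h$ fits $(a,b)$. ∎
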